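# Local Spectral Relaxations of the Normalized Hypergraph Cut – The Clique Expansion is Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** The normalized hypergraph cut has an exact relaxation into a nonlinear eigenproblem. We determine what is lost if an eigenvalue of a matrix serves as the lower bound instead. Consider regular $r$-uniform hypergraphs on $n\to\infty$ vertices, with $r\ge3$ fixed. We allow Hermitian matrices of bounded norm and size up to $\exp(n^{0.99})$, whose entries are polynomials of degree $o(\log n)$ in the weights or arbitrary functions of neighborhoods of radius $o(\log n)$. At every level of expansion below that of the complete hypergraph, no eigenvalue of fixed index has an asymptotically better worst-case guarantee than the clique expansion. We give this guarantee exactly. It is worse than that of the squared total variation by a factor of order $r$.

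## 1 Introduction

Spectral methods for hypergraphs usually replace each hyperedge by a clique [1]. Several other hypergraph Laplacians reduce to similar graph constructions [2], and in general no graph reproduces all cuts of a hypergraph [3]. Hein, Setzer, Jost and Rangapuram [4] avoid this approximation by means of the total variation on hypergraphs, which turns the normalized cut into a nonlinear eigenproblem. They remark that a relaxation into a linear eigenproblem is not available. The results of [2, 3] concern graphs, however. One could also use matrices indexed by sets of vertices, count motifs, or run a nonlinear diffusion to decide how each hyperedge should be expanded.

The closest negative result is due to Louis [5, Theorem 2.12], see also [6]. Under the small-set expansion hypothesis, it excludes a Cheeger inequality with absolute constants for every efficiently computable $n\times n$ matrix. The loss behind this result is a factor $\log r$ in the hyperedge size $r$, which semidefinite programs match [6, 7]. The clique expansion has Cheeger inequalities of its own [8, 9, 10], but it is known to lose polynomial factors in $r$ [5]. Since a polynomial-time method does better, computational hardness cannot tell us whether this larger loss is inherent in linear eigenproblems.

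In this paper, we show that it is inherent in all linear eigenproblems of bounded norm and subexponential size that are built locally. No complexity assumption is needed. Our class of matrices is incomparable with that of [5]. In Section 2, we prove a Cheeger inequality for the clique expansion with an explicit function $\gamma_r$. In Section 3, we state that no such matrix improves on $\gamma_r$ by any fixed amount. For instance, scale the total weight to one. Then each of these lower bounds is at most $2/r$ on some hypergraph whose normalized cut is at least $1$, and on which the squared total variation of [4] gives at least $1/8$. To avoid this, a method of bounded norm and polynomial size needs degree times radius $\Omega(\log n)$. A method of bounded norm, degree and radius needs size $e^{\Omega(n)}$.

The proof has three steps. In Section 4, we construct two block models with the same spectrum, of which one expands and the other has a sparse cut. In Section 5, we join them by a family of signed models obtained by rotating the eigenvectors. In Section 6, we show that expected traces have very low degree in the rotation angles, so that a bound near one end of the family carries over to the other.

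We build on several known ideas. Bounding a norm through the low degree of a trace appears in [11, 12, 13]. Hiding a planted cut from the spectrum is the theme of [14]. The relation between cycles and the spectrum of a block model is used in [15], and the decomposition of sparse subgraphs into long paths is familiar from integrality gaps [16].

## 2 Relaxations of the Normalized Hypergraph Cut

We fix the normalization in Section 2.1 and compare two quadratic relaxations in Section 2.2.

### 2.1 Hypergraphs and Cuts

Let $r\ge3$ and let $(V,E)$ be an $r$-uniform hypergraph with $|V|=n$. We consider the regular weights
$$W(E)=\Big\{w\in\mathbb R_+^E:\ \sum_{e\ni i}w_e=\frac rn\ \text{ for all } i\in V\Big\}.$$
They sum to one. Since all degrees agree, the ratio cut and the normalized cut are proportional. Let $v(C)=|C|/n$, and let $\mathrm{cut}_w(C)$ be the weight of the hyperedges meeting both $C$ and $\overline C$. The normalized cut and the Cheeger cut are
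$$\mathrm{NCut}(w)=\min_{\emptyset\ne C\ne V}\frac{\mathrm{cut}_w(C)}{v(C)v(\overline C)},\qquad \Phi(w)=\min_{0<v(C)\le1/2}\frac{\mathrm{cut}_w(C)}{v(C)}.$$
Thus $\Phi$ is $r$ times the conductance used in [5, 6], and $\Phi\le\mathrm{NCut}\le2\Phi$. As $\mathrm{cut}_w(C)\le r\,v(C)$, every ratio in the definition of $\mathrm{NCut}$ is at most $2r$. For the complete hypergraph, $\Phi$ tends to
$$\varphi_r=2-2^{2-r}.$$
A random bisection shows that this is asymptotically the largest possible value.

### 2.2 The Clique Expansion and the Squared Total Variation

Put $\kappa=\lfloor r^2/4\rfloor$. For $y\in\mathbb R^r$, let $\mathcal E(y)=\frac1\kappa\sum_{i<j}(y_i-y_j)^2$. With variances taken under the uniform distribution on $V$, define
$$\lambda_{CE}(w)=\min_f\frac{\sum_e w_e\,\mathcal E(f|_e)}{\mathrm{Var} f},\qquad 
\lambda_\Omega(w)=\min_f\frac{\sum_e w_e(\max_e f-\min_e f)^2}{\mathrm{Var} f}.$$
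The first quantity is the second eigenvalue of a scaled Laplacian of the clique expansion, whose norm is at most $r^2/\kappa\le 9/2$. The numerator of the second is the functional $\Omega_{H,2}$ of [4]. By convexity, $\mathcal E(y)\le(\max y-\min y)^2$. Inserting indicator functions therefore gives
$$\lambda_{CE}\le\lambda_\Omega\le\mathrm{NCut}.$$

**Definition 2.1.** For $0<\varphi<2$, let
$$\gamma_r(\varphi)=\min\Big\{\mathcal E(y):\ 0\le y_1\le\dots\le y_r,\ \ \sum_i y_i^2=r,\ \ y_r^2-y_1^2\ge\varphi\Big\}.$$

**Proposition 2.1.** *Let $0<\varphi<2$. If $w\in W(E)$ and $\Phi(w)\ge\varphi$, then $\lambda_{CE}(w)\ge\gamma_r(\varphi)$ and $\lambda_\Omega(w)\ge\varphi^2/8$. Moreover,*
$$\frac{\varphi^2}{4r}\le\gamma_r(\varphi)\le\frac{3\varphi^2}{2r}.$$

*Proof.* Take a minimizer $f$ of either quotient and subtract a median. The numerator of $f$ is at least the sum of the numerators of $f_+$ and $f_-$. The variance is at most the sum of their mean squares. Hence there is a $g\ge0$ with mean square one, supported on at most $n/2$ vertices, whose numerator is at most the minimum.

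Let $g_{e,i}$ be the $i$-th smallest value of $g$ on $e$, and put $y_i=(\sum_e w_eg_{e,i}^2)^{1/2}$. Regularity gives $\sum_i y_i^2=r$, and
$$y_r^2-y_1^2=\int_0^\infty\mathrm{cut}_w(\{g^2>t\})\,dt\ge\varphi.$$
The triangle inequality gives $(y_i-y_j)^2\le\sum_e w_e(g_{e,i}-g_{e,j})^2$, which proves the bound on $\lambda_{CE}$.

Every feasible $y$ has $y_1\le1$, so $(y_r-y_1)^2\ge(\sqrt{1+\varphi}-1)^2\ge\varphi^2/8$. This proves the bound on $\lambda_\Omega$. It also proves the lower bound on $\gamma_r$, because $\mathcal E(y)=\frac r\kappa\sum_i(y_i-\bar y)^2\ge\frac2r(y_r-y_1)^2$. Finally, the vector with squared entries $(1-\frac\varphi2,1,\dots,1,1+\frac\varphi2)$ has $\mathcal E(y)\le\frac r\kappa\cdot\frac{5\varphi^2}{16}\le\frac{3\varphi^2}{2r}$. ∎

The bound on $\lambda_\Omega$ is a form of [6, Theorem 6.1]. It is also shown in [6] that a semidefinite program approximates $\lambda_\Omega$ within a factor $O(\log r)$.

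## 3 Linear Eigenproblems

We say that a hyperedge $e$ is *within $\rho$ steps* of $U\subset V$ if there are $e_1,\dots,e_l=e$ in $E$, with $l\le\rho$, such that $e_1$ meets $U$ and consecutive hyperedges intersect.

**Definition 3.1.** Let $D,\rho\ge1$ be integers. A map $M$ from $W(E)$ to the Hermitian $N\times N$ matrices is **$(D,\rho)$-local** if
$$M(w)=\sum_{U\subset V,\ |U|\le D}M_U(w),$$
where $M_U$ is an arbitrary matrix-valued function of the weights within $\rho$ steps of $U$.

Matrix polynomials of degree $D$ are $(D,1)$-local. A matrix whose $(i,j)$ entry is computed from the states of $i$ and $j$ after $\rho$ rounds of message passing is $(2,\rho)$-local. We require neither continuity nor efficient computability, and $M$ may depend on $(V,E)$ in any way. We write $\lambda_j$ for the $j$-th smallest eigenvalue.

**Theorem 3.1.** *Let $r\ge3$, $0<\varphi<\varphi_r$, $0<\delta\le1$ and $j\ge1$. There are $c>0$ and, for infinitely many $n$, an $r$-uniform hypergraph $(V,E)$ with $n$ vertices and degree bounded independently of $n$, such that the following holds. Let $M$ be $(D,\rho)$-local of size $N\ge j$, let $R\ge1$, and suppose that*
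$$\|M(w)\|\le R\quad\text{and}\quad\lambda_j(M(w))\le\mathrm{NCut}(w)\qquad\text{for all } w\in W(E).$$
*If*
$$D\rho R\le c\,\log\frac n{\log 4N},$$
*then there is a $w\in W(E)$ with $\Phi(w)\ge\varphi$ and $\lambda_j(M(w))\le\gamma_r(\varphi)+\delta$.*

For generalized eigenproblems that are affine in the weights, no norm bound is needed.

**Theorem 3.2.** *For $r,\varphi,\delta$ as above, there is $c>0$ such that the following holds on the same hypergraphs for large $n$. Let $M_1,M_2$ be affine maps from $W(E)$ to the Hermitian matrices of size $N\le e^{cn}$, with $M_2(w)\succ0$. Suppose that the smallest eigenvalue $\lambda(w)$ of $M_1(w)f=\lambda M_2(w)f$ is at most $\mathrm{NCut}(w)$ for all $w\in W(E)$. Then there is a $w\in W(E)$ with $\Phi(w)\ge\varphi$ and $\lambda(w)\le\gamma_r(\varphi)+\delta$.*

A fixed trivial eigenspace can be removed by restricting both matrices to its complement. Theorem 3.1 is sharp in three respects.

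- **The value.** The clique expansion attains $\gamma_r(\varphi)$ with $D=\rho=1$ and $N=n$. In particular, its Cheeger inequality in Proposition 2.1 is best possible for $\varphi<\varphi_r$.
- **The size.** The diagonal matrix of all cut ratios is $(1,1)$-local, has $R=2r$ and $N<2^n$, and gives $\mathrm{NCut}$ exactly.
- **The radius.** If some $w\in W(E)$ has $\Phi(w)\ge\varphi$, then every $C$ with $|C|\le n/2$ has at least $\varphi|C|/r$ outside neighbors. So the diameter is $O(r\varphi^{-1}\log n)$, and at this radius $\mathrm{NCut}$ itself is a local $1\times1$ matrix.

From now on, $r,\varphi,\delta$ are fixed and $\gamma=\gamma_r(\varphi)$. Both theorems follow from the next statement, which is proved in Sections 4–6.

**Proposition 3.1.** *There are constants $c_0>0$, $q\ge1$ and $\varphi_1>\varphi$ with the following property. For infinitely many $n$, there are an $r$-uniform hypergraph $(V,E)$ of bounded degree, a finite set $\mathcal W\subset W(E)$ and a $\bar w\in W(E)$ such that:*

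*(a) $\Phi(\bar w)\ge\varphi_1$, and $w\le q\bar w$ for all $w\in\mathcal W$.*

*(b) Let $0<\varepsilon\le1$, and let $X$ be $(D,\rho)$-local of size $N$ with $D\rho\le c_0\varepsilon\log(n/\log4N)$. Suppose that $0\preceq X(w)\preceq2I$ for all $w\in\mathcal W$, and that $X(w)\preceq I$ if in addition $\Phi(w)\ge\varphi$. Then some $w\in\mathcal W$ satisfies*
$$\mathrm{NCut}(w)\le\gamma+\delta/2\quad\text{and}\quad\|X(w)\|<1+\varepsilon.$$

*Proof of Theorem 3.1.* Put $t=\gamma+\delta$ and assume that $\lambda_j(M(w))>t$ whenever $\Phi(w)\ge\varphi$. By Jackson's theorem [17], an $L$-Lipschitz function on $[-1,1]$ is uniformly within $6L/d$ of a polynomial of degree $d$. Applied to a piecewise linear step, this gives a polynomial $P$ of degree $O(jR/\delta)$ such that, on $[-R,R]$,
$$0\le P\le1,\qquad P(x)\ge1-\tfrac1{4j}\ \text{ for } x\le t-\tfrac\delta2,\qquad P(x)\le\tfrac12\ \text{ for } x\ge t.$$
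Let $X=2\bigwedge^jP(M)$. The eigenvalues of this exterior power are the products of $j$ eigenvalues of $P(M)$ with distinct indices. Hence $0\preceq X\preceq 2I$, and $X(w)\preceq I$ if $\Phi(w)\ge\varphi$. If $\mathrm{NCut}(w)\le t-\delta/2$, then $\|X(w)\|\ge2(1-\frac1{4j})^j\ge\frac32$.

The entries of $X$ are polynomials of degree at most $j\deg P$ in the entries of $M$. So $X$ is $(jD\deg P,\rho)$-local and has size at most $N^j$. The hypothesis implies $\log(n/\log 4N)\ge1/c$, and replacing $N$ by $N^j$ lowers this logarithm by at most $\log j$. For small $c$, we obtain a contradiction to (b) with $\varepsilon=\frac12$. ∎

*Proof of Theorem 3.2.* Put $t=\gamma+\delta$ and $M=M_1-tM_2$. If the claim fails, then $M(w)\succ0$ whenever $\Phi(w)\ge\varphi$. After a congruence, we may assume $M(\bar w)=I$.

Let $\zeta=(1-\varphi/\varphi_1)/q$. For $w\in\mathcal W$, both weights $\bar w\pm\zeta(w-\bar w)$ are regular and dominate $(1-\zeta q)\bar w$. They therefore have $\Phi\ge\varphi$. Thus $I\pm\zeta(M(w)-I)\succ0$, and $\|M(w)\|\le R:=1+1/\zeta$.

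For small $c$ and large $n$, part (b) applies to the $(1,1)$-local map $X=I-M/R$ with $\varepsilon=\eta/R$, where $\eta=\delta/(8r)$. It yields a $w$ with $\mathrm{NCut}(w)\le t-\delta/2$ and $M(w)\succeq-\eta I$. For $w'=(w+\eta\bar w)/(1+\eta)$ we get $M(w')\succeq0$, so $\lambda(w')\ge t$. But $\mathrm{NCut}(w')\le\mathrm{NCut}(w)+2r\eta<t$, a contradiction. ∎

## 4 Cospectral Models

A *model* is a probability distribution $\nu$ on $\Sigma^r$ that is invariant under permutations of the coordinates. Here $\Sigma$ is a finite set of labels, and the marginal $\pi$ is assumed positive. The *kernel*
$$K(\alpha,\beta)=\frac{\nu(x_1=\alpha,\,x_2=\beta)}{\pi(\alpha)\pi(\beta)}$$
defines a self-adjoint operator on $L^2(\pi)$ with $K\mathbf 1=\mathbf 1$. For $p:\Sigma\to[0,1]$, we write $\pi(p)$ for its mean and put
$$\mathrm{cut}_\nu(p)=\mathbb E_{x\sim\nu}\Big[1-\prod_ip(x_i)-\prod_i(1-p(x_i))\Big].$$
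This is the cut of a set that contains a fraction $p(\alpha)$ of the vertices with label $\alpha$.

**Proposition 4.1.** *There are $\varphi'\in(\varphi,\varphi_r)$ and two models $\nu,\nu'$ of full support, with the same $\Sigma$ and $\pi$, whose kernels have the same eigenvalues with multiplicities, such that*
$$\mathrm{cut}_\nu(p)\ge\varphi'\min\{\pi(p),1-\pi(p)\}\quad\text{for all } p,\tag{1}$$
$$\mathrm{cut}_{\nu'}(\mathbf 1_z)<(\gamma+\delta/2)\,\pi(z)(1-\pi(z))\quad\text{for some } z\in\Sigma.\tag{2}$$

We assemble the models from small parts attached to one heavy label $*$, the root. A *piece* on a finite set $B$ is a finite measure $\sigma$ on $(B\cup\{*\})^r\setminus\{(*,\dots,*)\}$ that is invariant under permutations of the coordinates and has positive degrees $d(\alpha)=\sigma(x_1=\alpha)$, $\alpha\in B$. For $\alpha,\beta\in B$, put $A(\alpha,\beta)=\sigma(x_1=\alpha,x_2=\beta)$.

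The *spectrum* of $\sigma$ is that of $\mathrm{diag}(d)^{-1}A$, and $\theta(\sigma)$ is its largest element. For $C\subset B$, let $\mathrm{cut}_\sigma(C)$ be the mass of the tuples with entries both in and outside $C$. Put $\Phi(\sigma)=\min_{C\neq\emptyset}\mathrm{cut}_\sigma(C)/d(C)$. In a sum of pieces on disjoint sets, the spectra are united and $\Phi$ is the minimum over the summands.

A tuple is *single* if it has exactly one entry other than $*$. Given a symmetric matrix $Z$, we use the following operation.

> **(P)** Add $Z(\alpha,\beta)$ to the mass of each tuple with exactly two non-root entries $\alpha,\beta$, which may coincide. Subtract $(r-1)\sum_\beta Z(\alpha,\beta)$ from each single tuple with entry $\alpha$.

It preserves $d$ and replaces $A$ by $A+Z$. Finally, let $\chi=\kappa/(r(r-1))$. For $f$ with $f(*)=0$, we have
$$f^T(\mathrm{diag}(d)-A)f=\chi\int\mathcal E(f(x_1),\dots,f(x_r))\,d\sigma.\tag{3}$$

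**Lemma 4.1.** *There is a piece $\sigma$ of full support with $\Phi(\sigma)>\varphi$ such that $\theta=\theta(\sigma)$ satisfies*
$$\frac{1-\theta}\chi<\gamma+\frac\delta2,\qquad\frac{\lfloor r/2\rfloor-1}{r-1}<\theta<1.$$

*Proof.* Let $\eta>0$. Since $\varphi<r$, a small perturbation of a minimizer in Definition 2.1 gives a positive vector $y$ with
$$y_r^2-y_1^2>\varphi S,\qquad \mathcal E(y)<(\gamma+\eta)S,\qquad\text{where } S=\tfrac1r\textstyle\sum_ly_l^2.$$
These conditions are open and invariant under scaling. So we may take $y_l=t^{k_l}$, with $t>1$ and integers $0=k_1\le\dots\le k_r=k$.

Let $B=\{1,\dots,J\}$ and identify all integers $\le0$ with $*$. For $1-k\le i\le J-k$, spread the mass $t^{-2i}$ evenly over the permutations of $(i+k_1,\dots,i+k_r)$. Then $0<d(\alpha)\le St^{-2\alpha}$.

Let $C\subset B$, and consider a residue class modulo $k$ that meets $C$. If $\alpha$ is the least element of $C$ in this class, then the tuples of index $i=\alpha-k$ are cut. Their mass is $t^{2k-2\alpha}$, while the elements of $C$ in the class have total degree at most $St^{-2\alpha}/(1-t^{-2k})$. Different classes give different indices. Hence $\Phi(\sigma)\ge(t^{2k}-1)/S>\varphi$.

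Now take $f(\alpha)=t^\alpha$. Each index $i\ge1$ contributes $S$ to $f^T\mathrm{diag}(d)f$ and $\chi\mathcal E(y)$ to (3). The other $k$ indices contribute amounts independent of $J$. For large $J$, we get $1-\theta<\chi(\gamma+\eta)$. Both strict inequalities survive when a small mass is added to every tuple.

With full support, the row sums of $\mathrm{diag}(d)^{-1}A$ are below one, so $\theta<1$. Proposition 2.1 gives $\chi\gamma<\frac{3}{2(r-1)}<\frac{\lceil r/2\rceil}{r-1}$. The remaining claims follow for small $\eta$. ∎

The next step moves the eigenvalue $\theta$ to a single label, where it corresponds to an actual cut. To keep the spectrum unchanged, we shift a whole sequence of eigenvalues by one position.

**Lemma 4.2.** *There are pieces $\sigma_+,\sigma_-$ with the same labels, degrees and spectrum, both positive on all single tuples, such that $\Phi(\sigma_+)>\varphi$ and $\mathrm{cut}_{\sigma_-}(\{z\})<(\gamma+\delta/2)\,d(z)$ for some label $z$.*

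*Proof.* Take $\sigma$ and $\theta$ from Lemma 4.1. Let $f$ be an eigenvector for $\theta$ with $f^T\mathrm{diag}(d)f=1$, and put $g=\mathrm{diag}(d)f$. For small $\xi>0$, operation (P) with $Z=-\xi\theta gg^T$ gives a piece $\tilde\sigma$ of full support. In its spectrum, one copy of $\theta$ is replaced by $(1-\xi)\theta$.

Let $\sigma^0$ be the piece with degrees $d$ that is supported on single tuples. It has $A=0$ and $\Phi=r$. With $t_i=(1-\xi)^i$, define on disjoint copies of $B$
$$\sigma_i=t_i\sigma+(1-t_i)\sigma^0,\qquad\tilde\sigma_i=t_i\tilde\sigma+(1-t_i)\sigma^0,\qquad0\le i<J.$$
Then $\Phi(\sigma_i)>\varphi$. The spectrum of $\tilde\sigma_i$ arises from that of $\sigma_i$ by replacing one copy of $t_i\theta$ by $t_{i+1}\theta$. Thus the spectra of $\sum_i\sigma_i$ and $\sum_i\tilde\sigma_i$ differ in one element only, which is $\theta$ for the first sum and $u=t_J\theta$ for the second.

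Let $z$ be a new label. Let $\omega_l$ be the piece on $\{z\}$ of degree one that is supported on the tuples with exactly $l$ entries $z$. Its eigenvalue is $\frac{l-1}{r-1}$. Its cut is $r/l$ for $l<r$ and zero for $l=r$. Set
$$\sigma_+=\sum_i\sigma_i+u\,\omega_r+(1-u)\,\omega_1,\qquad\sigma_-=\sum_i\tilde\sigma_i+\omega.$$
We take $J$ so large that $r(1-u)>\varphi$. The piece $\omega$ is a convex combination of $\omega_r$, $\omega_{\lfloor r/2\rfloor}$ and $\omega_1$ with eigenvalue $\theta$, in which the last coefficient $\eta>0$ is small. It exists by Lemma 4.1.

The two spectra now agree, and $\Phi(\sigma_+)>\varphi$. For $l\in\{r,\lfloor r/2\rfloor\}$, the cut of $\omega_l$ equals $(1-\frac{l-1}{r-1})/\chi$. So the cut of $\omega$ is at most $(1-\theta)/\chi+r\eta$, which is below $\gamma+\delta/2$ for small $\eta$. ∎

*Proof of Proposition 4.1.* Multiply both pieces of Lemma 4.2 by a small $\xi>0$. We first correct each of them so that attaching the root preserves its spectrum.

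Let $L=\mathrm{diag}(d)-A$ and $g=L\mathbf 1$. Then $g(\alpha)$ is the mass of $\{x_1=\alpha,\,x_2=*\}$ and is positive. Let $t\in(\frac12,1)$ solve $2t-t^2\,\mathbf 1^Td=1$. The invertible matrix $T=I-t\mathbf 1d^T$ satisfies
$$T^T\mathrm{diag}(d)\,T=\mathrm{diag}(d)-dd^T,\qquad T^TLT=L-Z,$$
where $Z=t(dg^T+gd^T)-t^2(\mathbf 1^Tg)\,dd^T$. The first term of $Z$ has positive entries of order $\xi^2$, and the second is $O(\xi^3)$. Single tuples have mass of order $\xi$. Thus (P) with this $Z$ leaves all masses non-negative and changes them by $O(\xi^2)$.

We put the remaining mass $1-O(\xi)$ on $(*,\dots,*)$. This gives two models $\nu,\nu'$ with the same marginal $\pi$. If $f(*)=0$, then in either model
$$\langle f,(I-K)f\rangle_\pi=(Tf)^TL(Tf),\qquad\mathrm{Var}_\pi f=(Tf)^T\mathrm{diag}(d)(Tf).$$
So the spectrum of $K$ on $\mathbf 1^\perp$ is exactly that of the original piece, and the models are cospectral.

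Fix $\varphi<\varphi'<\min\{\Phi(\sigma_+),\varphi_r\}$. For small $\xi$, inequality (2) holds, $\nu(*,\dots,*)\varphi_r\ge\varphi'$, and $\mathrm{cut}_\nu(\mathbf 1_C)\ge\varphi'\pi(C)$ for all $C$ not containing $*$.

To prove (1), we may assume $p_*:=p(*)\le\frac12$, by symmetry. Concavity gives
$$1-u^r-(1-u)^r\ge\varphi_r\min\{u,1-u\}\qquad(0\le u\le1).\tag{4}$$
We use (4) for the tuple $(*,\dots,*)$. For every other tuple, we use
$$1-\prod_i p(x_i)-\prod_i(1-p(x_i))\ge\max_ip(x_i)-\min_ip(x_i).$$
Integrating over level sets yields
$$\mathrm{cut}_\nu(p)\ge\varphi'p_*+\varphi'\int_{p_*}^1\pi(\{p>u\})\,du\ge\varphi'\pi(p).$$

Finally, mix both models with the same small multiple of $\pi^{\otimes r}$. This gives full support and scales both spectra on $\mathbf 1^\perp$ by the same factor. It preserves (1) by (4), and (2) by continuity. ∎

## 5 From Models to Regular Hypergraphs

We now sample hypergraphs from the models. To make them exactly regular, we draw the hyperedges in small perfect matchings.

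### 5.1 Matching Rules

Consider an array of $m\times r$ slots with $m\ge2$. A *matching* $\mu$ partitions the slots into $m$ hyperedges, each with one slot from every column. There are $q=(m!)^{r-1}$ matchings. The slots carry labels $a$, drawn independently from $\pi$.

A *rule* is a family of real functions $F_\mu(a)$ with $\frac1q\sum_\mu F_\mu\equiv1$. We require it to be invariant when a permutation of the slots that maps columns to columns is applied to both $\mu$ and $a$. A non-negative rule selects $\mu$ with probability $F_\mu(a)/q$. The *law* of a rule is the signed measure
$$\nu_F(x)=\pi^{\otimes r}(x)\,\mathbb E[F_\mu\mid a|_e=x],\qquad e\in\mu.$$
It does not depend on $\mu$ or $e$. For $F\ge0$, it is the distribution of the labels on a random hyperedge of the selected matching. Its kernel is denoted by $K_F$.

**Lemma 5.1.** *For every rule, every matching $\mu$ and all slots $u\ne u'$,*
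$$\mathbb E[F_\mu\mid a_u]=1,\qquad\mathbb E[F_\mu\mid a_u,a_{u'}]=1+\zeta\,(K_F(a_u,a_{u'})-1).$$
*Here $\zeta=1$ if $u,u'$ share a hyperedge of $\mu$, $\zeta=0$ if they share a column, and $\zeta=-1/(m-1)$ otherwise.*

*Proof.* By invariance, the first function does not depend on $(\mu,u)$, and the second depends only on which of the three cases holds. For fixed slots, both have average $1$ over $\mu$. This settles the first identity and the case of a common column. The case of a common hyperedge is the definition of $K_F$. Slots in different columns share a hyperedge in a fraction $1/m$ of all matchings, which gives the last case. ∎

Let $K,K'$ be the kernels of the models $\nu,\nu'$ of Proposition 4.1. By the *degree* of a trigonometric polynomial we mean its largest degree in a single variable.

**Lemma 5.2.** *For some $m$ and $p_0$, there are rules $F^s$, $s\in\mathbb R^{p_0}$, and a point $s^*$ such that:*

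1. *$F^s_\mu(a)$ is a trigonometric polynomial in $s$ of degree at most two.*
2. *The kernel of $F^s$ is $K_s=O_sKO_s^*$, where $O_s$ is orthogonal on $L^2(\pi)$, fixes $\mathbf 1$, and has degree at most one.*
3. *$F^0$ is strictly positive with law $\nu$, and $F^{s^*}$ is non-negative with law $\nu'$.*

*Proof.* Let $\mathcal P$ be the polytope of models with marginal $\pi$. Let $\mathcal P_m\subset\mathcal P$ be the convex set of laws of non-negative rules. Given $\tilde\nu\in\mathcal P$, choose uniformly among the matchings whose empirical distribution of label tuples is closest to $\tilde\nu$ in total variation. This defines a rule.

For each $\eta>0$, with probability tending to one as $m\to\infty$, every column contains each label $\alpha$ at least $(1-\eta)m\pi(\alpha)$ times. One can then form $\lfloor(1-\eta)m\tilde\nu(x)\rfloor$ disjoint hyperedges of each type $x$ simultaneously. Hence $\mathcal P_m$ comes arbitrarily close to every vertex of $\mathcal P$. By convexity, it eventually contains a relative neighborhood of any given model of full support.

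Write $\nu$ as a proper convex combination of $\pi^{\otimes r}$ and a model of full support. For large $m$, mixing with the constant rule then gives a rule $F>0$ with law $\nu$. We also get a rule $F'\ge0$ with law $\nu'$.

Every symmetric kernel $\tilde K$ with $\tilde K\mathbf 1=\mathbf 1$ that is close to the constant kernel belongs to a model near $\pi^{\otimes r}$, namely
$$\pi^{\otimes r}(x)\Big(1+\sum_{i<j}(\tilde K(x_i,x_j)-1)\Big).$$
So for large $m$, the affine map from rules to symmetric kernels fixing $\mathbf 1$ is onto. Let $\Psi$ be an affine right inverse.

Since $K$ and $K'$ are cospectral, $K'=OKO^*$ for an orthogonal $O$ fixing $\mathbf 1$. By changing the sign of an eigenvector in $\mathbf 1^\perp$, we may assume $\det O=1$. Then $O$ is a product of plane rotations of $\mathbf 1^\perp$. Replace their angles $s_i^*$ by independent variables $s_i$ to obtain $O_s$. With one more variable $s_0$, and $s_0^*$ chosen so that $\sin s_0^*=1$, put
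$$F^s=\Psi(K_s)+(1-\sin s_0)\,(F-\Psi(K))+\sin s_0\,(F'-\Psi(K')).$$
This family has the three properties. ∎

Between $0$ and $s^*$, the rules may take negative values.

### 5.2 The Underlying Hypergraph

Put $b=mr$ and $\beta_0=10^{-6}b^{-2}$. A *cell* is an $m\times r$ array of distinct vertices.

**Lemma 5.3.** *For every $\tau>0$, there are constants $\Delta\ge b/\tau^2$ and $\Gamma\ge\log2b$ such that the following holds for all large multiples $n$ of $b$. There is a family of cells on $n$ vertices, with every vertex in exactly $\Delta$ cells, such that:*

*(H1) For every coloring of $V$ by $\Sigma\times\{0,1\}$, the color pattern of a uniformly random cell is within total variation distance $\tau$ of the colors of $b$ independent uniform vertices.*

*(H2) If $|C|\le\beta_0n$, then at least $\frac23\Delta|C|$ cells meet $C$ in exactly one vertex.*

*(H3) Any $l$ cells, $1\le l\le n/(2b)$, cover at least $(b-1)l-\Gamma l/\log(n/l)$ vertices.*

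*Proof.* Take $\Delta\ge\max\{12,b/\tau^2\}$ independent uniformly random arrangements of $V$ into $n/b$ cells each.

(H1) Fix a coloring and a pattern. The expected fraction of cells with this pattern is within $b^2/n$ of its product probability. A transposition in one arrangement affects at most two cells. By Azuma's inequality, the fraction deviates from its mean by more than $\eta$ with probability at most $2\exp(-\eta^2\Delta n/(8b^2))$. Take $\eta=\tau(2|\Sigma|)^{-b}$. For large $\Delta$, a union bound over the $(2|\Sigma|)^{n+b}$ choices shows that (H1) fails with probability $o(1)$.

(H2) Let $|C|=l$, and reveal the positions of its vertices one at a time in each arrangement. A vertex lands in an already occupied cell with conditional probability at most $2bl/n$. If (H2) fails for $C$, this happens at least $\Delta l/6$ times. The probability of that is at most
$$2^{\Delta l}(2bl/n)^{\Delta l/6}\le(128\,bl/n)^{2l}.$$
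After multiplication by $\binom nl\le(en/l)^l$, this is at most $10^{-l}$.

(H3) Reveal the $bl$ vertices of $l$ given cells one at a time. Each repeats an earlier vertex with conditional probability at most $2bl/n$. For $i\le bl$, the probability of at least $i$ repetitions is thus at most $(4b)^{bl}(l/n)^i$. A violation requires $i>l+\Gamma l/\log(n/l)$. There are at most $(e\Delta n/l)^l$ choices of the cells. So the total probability is at most $(e\Delta(4b)^be^{-\Gamma})^l$, which is at most $10^{-l}$ for large $\Gamma$.

Summing over $l$, the failure probability is at most $\frac29+o(1)$. ∎

Let $E$ consist of all hyperedges of all matchings of the cells. Its degree is at most $\Delta m^{r-1}$. Choose one matching in each cell and give each chosen hyperedge the weight $r/(\Delta n)$, adding the weights of repeated hyperedges. The result lies in $W(E)$. We let $\mathcal W$ be the set of all weights obtained in this way.

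A non-negative rule defines a random element of $\mathcal W$. We label the vertices independently according to $\pi$ and then apply the rule independently in each cell. Let $p_C(\alpha)$ be the fraction of the vertices with label $\alpha$ that lie in $C$.

**Lemma 5.4.** *There is $c_1>0$ such that for large $n$ and every rule $F\ge0$, with probability at least $1-e^{-c_1n}$, all $C\subset V$ satisfy*
$$|\mathrm{cut}_w(C)-\mathrm{cut}_{\nu_F}(p_C)|\le3\tau,\qquad|v(C)-\pi(p_C)|\le\tau.$$

*Proof.* Except with exponentially small probability, all labels occur and their frequencies are within total variation distance $\tau/b$ of $\pi$. Fix such a labeling. The second claim follows.

Color each vertex by its label and by its membership in $C$. The conditional mean of $\mathrm{cut}_w(C)$ is the average over the cells of a $[0,1]$-valued function of the color pattern. By (H1), it is within $2\tau$ of the mean of this function when each slot independently receives a label $\alpha\sim\pi$ and belongs to $C$ with probability $p_C(\alpha)$. The latter mean is $\mathrm{cut}_{\nu_F}(p_C)$.

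Given the labels, the $\Delta n/b$ cells are independent. By Hoeffding's inequality, a further deviation of $\tau$ has probability at most $2\exp(-2\tau^2\Delta n/b)\le2e^{-2n}$. A union bound over the $2^n$ sets finishes the proof. ∎

**Choice of the constants.** Let $\eta=(\varphi'-\varphi)/4$. Choose $h\in(0,1]$ such that $F^s\ge0$ and $\nu_{F^s}\ge(1-\eta/2)\nu$ for $\|s\|_\infty\le h$. These laws satisfy (1) with $\varphi'-\eta$ in place of $\varphi'$. Take $\tau\le\eta\beta_0/5$. On the event of Lemma 5.4, every set with $\beta_0\le v(C)\le\frac12$ then has
$$\mathrm{cut}_w(C)\ge(\varphi'-\eta)(v(C)-\tau)-3\tau\ge(\varphi+2\eta)\,v(C).$$
For smaller sets, (H2) gives $\mathrm{cut}_w(C)\ge\frac23r\,v(C)\ge2v(C)$ for every $w\in\mathcal W$. Writing $\mathbb P_s$ for probability under $F^s$, we obtain
$$\mathbb P_s\big(\Phi(w)\ge\varphi+2\eta\big)\ge1-e^{-c_1n}\qquad\text{for }\|s\|_\infty\le h.\tag{5}$$
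Under $F^{s^*}$, apply Lemma 5.4 to the set of vertices with label $z$. Since (2) is strict, a small enough $\tau$ also gives
$$\mathbb P_{s^*}\big(\mathrm{NCut}(w)\le\gamma+\delta/2\big)\ge\tfrac12.\tag{6}$$
We fix such a $\tau$, and with it $\Delta$, $\Gamma$ and $c_1$.

*Proof of Proposition 3.1(a).* Let $\bar w$ be the mean of $w$ under the constant rule $F\equiv1$. Every matching of a cell has probability $1/q$, so $w\le q\bar w$ on $\mathcal W$. By (4), the law $\pi^{\otimes r}$ satisfies (1), so (5) holds for this rule too. As $\Phi$ is concave and non-negative, $\Phi(\bar w)\ge\varphi_1:=\varphi+\eta$ for large $n$. ∎

## 6 Traces of Local Matrices

For a function $G$ of the matchings $\mu=(\mu_P)$ in the cells $P$, and for arbitrary $s$, define
$$\mathbb E_sG=\sum_\mu G(\mu)\ \mathbb E_a\prod_P\frac{F^s_{\mu_P}(a|_P)}q .$$
For $F^s\ge0$, this is the expectation under $\mathbb P_s$. The *incidence graph* joins each cell to its vertices. The next lemma is the point where equality of the spectra is used: trees and cycles in this graph contribute nothing to the degree in $s$, and a path contributes at most two, whatever its length.

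**Lemma 6.1.** *Let $U\subset V$ with $|U|\le J$, where $J$ is a positive integer, and suppose that $\ell:=\log\frac n{4\rho J}>4\Gamma\rho$. If $G$ depends only on the weights within $\rho$ steps of $U$, then $\mathbb E_sG$ is a trigonometric polynomial of degree at most $40\,\Gamma\rho J/\ell$.*

*Proof.* Let $\mathcal S$ be the set of cells at distance at most $2\rho-1$ from $U$ in the incidence graph. Then $G$ depends only on the matchings in $\mathcal S$, and all other matchings can be summed out. It thus suffices to bound the degree of
$$Y(s)=\mathbb E_a\prod_{P\in\mathcal S}F^s_{\mu_P}(a|_P)$$
for fixed matchings. Let $\mathcal G$ be the incidence graph of these cells and their vertices. Its *core* is what remains after repeatedly deleting nodes of degree at most one. The *excess* of a graph is its number of edges minus its number of nodes.

*The core has small excess.* Adding all missing edges at the cells of a subgraph, together with their endpoints, does not decrease its excess. By (H3), every subgraph with at most $4\rho J$ cells therefore has excess at most
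$$x_0:=4\Gamma\rho J/\ell<J.$$
Take a breadth-first forest of $\mathcal G$ rooted at $U$. Each path to a root contains at most $\rho$ cells. Suppose there were $2J$ edges outside the forest. Together with the paths from their endpoints to the roots, they would form a subgraph with at most $4\rho J$ cells and excess at least $J$, which is impossible.

So there are fewer than $2J$ such edges. With their paths to the roots, they form a subgraph that contains the core. Hence the core has at most $4\rho J$ cells, and its excess $x$ is at most $x_0$.

*The excess bounds the degree.* We follow the deletion process. Deleting a vertex of degree one amounts to integrating out its label. A cell of degree at most one contributes the factor $1$, by Lemma 5.1. Thus $Y(s)$ is the expectation of a product over the cells of the core, in which $F^s_{\mu_P}$ is replaced by its conditional expectation given the labels of its neighbors in the core.

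Let $\Pi$ be the projection onto the constants in $L^2(\pi)$. By Lemmas 5.1 and 5.2, a cell of degree two contributes the kernel of the operator
$$O_s\big(\Pi+\zeta(K-\Pi)\big)O_s^*,$$
where $\zeta$ does not depend on $s$. Integrating out the vertices of degree two multiplies these operators, and the inner factors $O_s^*O_s$ cancel. A component that is a cycle gives a trace, which is independent of $s$.

All other components consist of *branch nodes*, of degree at least three, joined by paths whose inner nodes have degree two. Such a path may return to its starting node. Each path contributes a factor of degree at most two in $s$, and so does each branch cell.

The degrees in the core satisfy $\sum(\deg-2)=2x$. So there are at most $2x$ branch nodes. The number of paths exceeds the number of branch nodes by $x$, and is therefore at most $3x$. It follows that $Y$ has degree at most $10x\le10x_0$. ∎

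We also need a standard extrapolation bound.

**Lemma 6.2.** *If $\Theta$ is a trigonometric polynomial of degree at most $d$ on $\mathbb R^{p_0}$ and $0<h\le1$, then for every $s^*$,*
$$|\Theta(s^*)|\le(9/h)^{2dp_0}\max_{\|s\|_\infty\le h}|\Theta(s)|.$$

*Proof.* We treat one variable at a time and may assume that $d\ge1$ is an integer. Then $e^{ids}\Theta(s)$ is a polynomial of degree at most $2d$ in $e^{is}$. Interpolate it at the points $z_l=e^{ih(l-d)/d}$, $0\le l\le2d$, which satisfy $|z_l-z_{l'}|\ge\frac{2h}{3d}|l-l'|$. On the unit circle, the absolute values of the Lagrange basis polynomials sum to at most
$$\sum_{l=0}^{2d}\frac{(3d/h)^{2d}}{l!\,(2d-l)!}=\frac{(6d/h)^{2d}}{(2d)!}\le(9/h)^{2d}.\qquad∎$$

*Proof of Proposition 3.1(b).* Put $\Lambda=\log(n/\log4N)$, so that $1\le D\rho\le c_0\varepsilon\Lambda$. Let
$$k=\Big\lceil\frac{4\log4N}\varepsilon\Big\rceil\le\frac{5\log4N}\varepsilon,\qquad\Theta(s)=\mathbb E_s\,\mathrm{tr}\,X(w)^k.$$
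Expanding the power writes the trace as a sum of functions, each depending only on the weights within $\rho$ steps of at most $J=kD$ vertices. For $c_0\le1/20$, we have $4\rho J\le\Lambda\log4N$, and hence
$$\ell=\log\frac n{4\rho J}\ge\Lambda-\log\Lambda\ge\frac\Lambda2\ge\frac{D\rho}{2c_0\varepsilon}.$$
For small $c_0$, this implies $\ell>4\Gamma\rho$ and $k\le ne^{-\ell}\le c_1n$. By Lemma 6.1, $\Theta$ has degree at most $80\,\Gamma c_0\varepsilon k$.

For $\|s\|_\infty\le h$, the assumptions on $X$ and (5) give
$$0\le\Theta(s)\le N(1+2^ke^{-c_1n})\le2N.$$
Choose $c_0$ so small that also $160\,\Gamma c_0p_0\log(9/h)\le\frac14$. Lemma 6.2 then yields $\Theta(s^*)\le2Ne^{\varepsilon k/4}$.

The rule $F^{s^*}$ is non-negative, and so is the trace. By (6), there is a $w\in\mathcal W$ with $\mathrm{NCut}(w)\le\gamma+\delta/2$ and
$$\|X(w)\|^k\le\mathrm{tr}\,X(w)^k\le4Ne^{\varepsilon k/4}\le e^{\varepsilon k/2}.$$
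Thus $\|X(w)\|\le e^{\varepsilon/2}<1+\varepsilon$. ∎

This completes the proofs of Theorems 3.1 and 3.2. Both are asymptotic statements for fixed $r$, and we have not optimized the constants. They concern the eigenvalue as a lower bound on the cut. The quality of the partitions obtained by rounding the eigenvectors is a separate question, which we leave open.

## References

[1] D. Zhou, J. Huang and B. Schölkopf. Learning with hypergraphs: clustering, classification, and embedding. NIPS, 2006.

[2] S. Agarwal, K. Branson and S. Belongie. Higher order learning with graphs. ICML, 2006.

[3] E. Ihler, D. Wagner and F. Wagner. Modeling hypergraphs by graphs with the same mincut properties. Information Processing Letters 45, 1993.

[4] M. Hein, S. Setzer, L. Jost and S. S. Rangapuram. The total variation on hypergraphs – learning on hypergraphs revisited. NIPS, 2013. arXiv:1312.5179.

[5] A. Louis. Hypergraph Markov operators, eigenvalues and approximation algorithms. STOC, 2015. arXiv:1408.2425.

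[6] T-H. H. Chan, A. Louis, Z. G. Tang and C. Zhang. Spectral properties of hypergraph Laplacian and approximation algorithms. Journal of the ACM 65, 2018. arXiv:1605.01483.

[7] L. C. Lau, K. C. Tung and R. Wang. Cheeger inequalities for directed graphs and hypergraphs using reweighted eigenvalues. STOC, 2023. arXiv:2211.09776.

[8] R. Mulas. A Cheeger cut for uniform hypergraphs. arXiv:2011.06816.

[9] L. Xu and B. Zhou. Normalized Laplacian eigenvalues of hypergraphs. arXiv:2303.13145.

[10] R. Kamal and A. Bagchi. A Cheeger inequality for hypergraphs and its applications. arXiv:2609.16286.

[11] S. Aaronson. Impossibility of succinct quantum proofs for collision-freeness. Quantum Information and Computation 12, 2012.

[12] D. Kunisky, A. S. Wein and A. S. Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636.

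[13] C.-F. Chen, J. Garza-Vargas, J. A. Tropp and R. van Handel. A new approach to strong convergence. arXiv:2405.16026.

[14] A. S. Bandeira, J. Banks, D. Kunisky, C. Moore and A. S. Wein. Spectral planting and the hardness of refuting cuts, colorability, and communities in random graphs. COLT, 2021. arXiv:2008.12237.

[15] E. Mossel, J. Neeman and A. Sly. Reconstruction and estimation in the planted partition model. Probability Theory and Related Fields 162, 2015.

[16] M. Charikar, K. Makarychev and Y. Makarychev. Integrality gaps for Sherali–Adams relaxations. STOC, 2009.

[17] T. J. Rivlin. *An Introduction to the Approximation of Functions*, Chapter 1. Dover, 1981.
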